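# FROM DIFFUSIONS BACK TO METROPOLIS: ANY ACCEPTANCE RATE BELOW ONE CAN MAXIMISE THE SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breyer and Roberts obtained a diffusion limit for the Random Walk Metropolis algorithm on finite range Gibbs fields. They inferred that, when there is no phase transition, convergence is fastest at acceptance rate 0.234. We test this inference against the spectral gap of the algorithm with spherical Gaussian proposals. For each $\alpha\in[0,1)$ we construct a homogeneous nearest neighbour Hamiltonian on $\mathbb Z$ which satisfies their hypotheses and Dobrushin's uniqueness condition. For almost every boundary condition, its gap-maximising acceptance rate tends to $\alpha$. If $\alpha>0$, this can also be arranged with polynomial relaxation times, along a sparse sequence of dimensions. If $\alpha=0$, the optimal proposal variance in dimension $n$ can be any prescribed sequence of larger order than $1/n$. The remaining value $\alpha=1$ is impossible for targets with bounded Hessian and bounded average variance.

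*Key words and phrases.* Markov chain Monte Carlo, optimal scaling, spectral gap, Dobrushin condition.

## 1. Introduction and discussion of results

The usual advice for tuning the Random Walk Metropolis algorithm in dimension $n$ is to take a proposal variance of order $1/n$, adjusted so that about 23.4% of moves are accepted. Roberts *et al.* (1997) derived this advice for product targets, by maximising the speed of a limiting diffusion. Breyer and Roberts (2000) extended the limit to finite range Gibbs fields. They concluded that the same tuning maximises the speed of convergence whenever there is no phase transition, and they associated vanishing optimal acceptance rates with the presence of one.

A weak limit describes a stationary chain over $O(n)$ steps. The exponential rate of convergence is instead given by the spectral gap. It is natural to hope that the hypotheses which yield the limit also yield the tuning rule for the gap, at least up to a constant factor. We show that they do not, and we determine which optimal acceptance rates are possible.

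Several departures from 0.234 are known. Bédard (2008) treats components with very unequal scales, and Sherlock and Roberts (2009) treat targets whose radius does not concentrate. Neal *et al.* (2012) and Vogrinc and Kendall (2021) treat discontinuous and rough densities. In a fixed dimension any optimal rate can occur (see Sherlock *et al.*, 2010). These works measure efficiency by a limiting process or by the mean squared jump. For the latter criterion, Yang *et al.* (2020) confirm 0.234 on a wide class of dependent targets. Christensen *et al.* (2005) and Jourdain *et al.* (2014) study the transient phase on product targets, and the idea that the best step may differ away from equilibrium comes from there.

As for the gap, Andrieu *et al.* (2024) show that variance of order $1/n$ is the right choice for smooth, strongly log-concave targets. Andrieu and Power (2026) bound the gap from below by the Poincaré constant without assuming log-concavity, and we use their smoothing method. These bounds do not identify an optimal acceptance rate.

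Our targets are smooth, homogeneous and exponentially mixing, and they have the classical acceptance curve. The limiting diffusion and the mean squared jump therefore both recommend 0.234. Nevertheless the gap can be maximised at any rate in $[0,1)$, and the loss from following the recommendation can grow arbitrarily fast with $n$.

The examples live on the one dimensional lattice, and the configurations which determine their gap are very rare in equilibrium. They do not contradict the weak convergence theorem of Breyer and Roberts. They show that, under its hypotheses, it cannot be strengthened to a rule for the rate of convergence.

## 2. Overview of results

Let $\pi_n\propto e^{-H}$ be a density on $\mathbb R^n$, and let the proposal be $x\mapsto x+\sigma Z$ with $Z$ standard normal. The acceptance rate and the Dirichlet form are

$$a_n(\sigma)=\mathbb E\int \pi_n(x)\wedge\pi_n(x+\sigma Z)\,dx,$$

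$$\mathcal E(f)=\frac12\,\mathbb E\int \big(f(x+\sigma Z)-f(x)\big)^2\,\pi_n(x)\wedge\pi_n(x+\sigma Z)\,dx .$$

The spectral gap is $\gamma_n(\sigma)=\inf_f\mathcal E(f)/\mathrm{Var}_{\pi_n}(f)$, and we put $\gamma_n^*=\sup_\sigma\gamma_n(\sigma)$. A sequence $(\sigma_n)$ is called *optimal* if $\gamma_n(\sigma_n)/\gamma_n^*\to1$. We write $\|\cdot\|$ for the norm of $L^2(\pi_n)$, and $\mathcal D(u)=\int|\nabla u|^2d\pi_n$.

The classical speed function is

$$v(\ell)=2\ell^2\,\Phi(-\ell/2).$$

It is strictly log-concave, with its maximum at $\hat\ell\approx2.38$, where $2\Phi(-\hat\ell/2)\approx0.234$.

The Hamiltonians of Section 3 describe a string. Neighbouring sites interact through a smoothed version of $|x_i-x_{i+1}|$, and each site is confined by a potential $U$. If the whole string is raised far above its boundary values, each of its two end bonds pulls it down with unit force. On a distant window $[w,2w]$ we give $U$ the slope $-2/n$.

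When all $n$ sites lie in this window the forces cancel, and the mean height performs an unbiased random walk. We call this set of configurations the *plateau*. If even one site is missing from the window, the cancellation fails and the string is pulled down. The slowest motion of the algorithm is therefore its escape from the plateau. Theorem 12 makes this exact: uniformly in $\sigma>0$,

$$\gamma_n(\sigma)=\frac{\pi^2}{8\,n\,w^2F}\Big(v(\sigma\sqrt F)+o(1)\Big),\tag{1}$$

where $F$ is the total Fisher information of the string on the plateau.

The observed acceptance rate depends on a different quantity. If $n\sigma^2\to\ell^2$, then $a_n(\sigma)\to2\Phi(-\ell\sqrt I/2)$, where $I$ is the Fisher information per site of the Gibbs distribution. The construction lets us choose the limit of $F/(nI)$ freely in $[0,\infty)$. Theorem 13 draws the consequences, and Proposition 4 supplies a converse. Together they give the following.

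**Possible optimal rates:** *Consider targets with uniformly bounded Hessian, uniformly bounded average variance and positive gap. The possible limits of $a_n(\sigma_n)$ along optimal sequences are exactly the numbers in $[0,1)$. Each is attained by a homogeneous nearest neighbour model satisfying Dobrushin's condition.*

## 3. The Hamiltonians and their Gibbs distributions

Fix three smooth functions on $\mathbb R$:

- $g$ is even, with $g(t)=|t|$ for $|t|\ge1$ and $g''>0$ on $(-1,1)$;
- $\psi$ is even, not identically zero and supported in $[-1,1]$, with $0\le\psi\le1/100$;
- $\chi$ is nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

Note that $|g'|\le1$ and $0\le g(t)-tg'(t)\le1$. For $s>0$ put

$$W_s(t)=s\,g(t/s)+\psi(t/s).$$

Thus $W_s(t)=|t|$ when $|t|\ge s$.

Let $M$, $p$ and $w_*$ be large absolute constants. A model is specified by the following data.

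**Hypothesis (D):** We are given integers $2\le n_1<n_2<\cdots$, a number $s_*\in(0,1]$, numbers $s_k\ge s_*$, and numbers $w_k$ such that $w_0\ge w_*$ and

$$w_k\ge n_k^{\,p}\exp(kB_k),\qquad B_k=w_{k-1}+s_k,\quad k\ge1 .$$

With $s_0=1$, define

$$U(x)=g(Mx)-\sum_{k\ge1}\Big(M+\frac2{n_k}\Big)\int_{-\infty}^x\chi(y-w_k+1)\,\chi(2w_k+1-y)\,dy,$$

$$s(x)=1+\sum_{k\ge1}(s_k-s_{k-1})\,\chi(8x/w_k-1),\qquad W(x,y)=W_{s(x)}(x-y).$$

The formal Hamiltonian is $\sum_{i\in\mathbb Z}[U(x_i)+W(x_i,x_{i+1})]$.

We call $[w_k-1,2w_k+1]$ the $k$-th window. On it $U'\ge-2/n_k$, with equality on $[w_k,2w_k]$. Outside the windows, $U'(x)=Mg'(Mx)$. Also $s(x)=1$ for $x\le w_1/8$, and $s(x)=s_k$ on $[w_k/4,4w_k]$. For $w_*$ large enough, the growth of $w_k$ gives

$$\tfrac13M|x|\le U(x)\le M|x|+1,\qquad |s'|,|s''|,|s'''|\le1,\qquad s(x)+|xs'(x)|\le1+\sqrt{|x|}.\tag{2}$$

Since $s(x)\ge s_*$, all derivatives of $U$ and $W$ of orders one to three are bounded, with bounds depending only on $s_*$.

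**Lemma 1.** *Every single site conditional density is at most $K_0e^{-|t|}$, with $K_0$ absolute. Changing one neighbour changes this density by at most $1/4$ in total variation. Both statements persist after conditioning on $[-\rho,\rho]$, for any $\rho\ge1$.*

*Proof.* The conditional potential is the sum of $U$, a 3-Lipschitz function and a function with values in $[0,1/50]$. The same is true of a convex combination of two conditional potentials. By (2), the corresponding density, truncated or not, is at most $K_1Me^{-M|t|/4}$, where $K_1$ does not depend on $M$. This gives the first claim, and also $\mathbb E|t|\le32K_1/M$.

Changing a neighbour adds to the potential a function $\phi$ with $|\phi(t)-\phi(0)|\le4|t|+1/50$. Interpolate linearly between the two potentials. The probability of a set $E$ has derivative $-\mathrm{Cov}(1_E,\phi)$, whose modulus is at most $\mathbb E|\phi-\phi(0)|$. This is below $1/4$ once $M$ is large. □

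Thus Dobrushin's condition holds with constant $1/2$. We shall use the following known results.

**Standard Facts:**

(i) *(Georgii, 1988, Chapter 8.) Under Dobrushin's condition there is exactly one Gibbs distribution $\xi$. The finite volume expectation of a bounded local function approaches its $\xi$-expectation exponentially fast in the distance to the boundary, uniformly in the boundary condition.*

(ii) *(Wu, 2006.) A law on $\mathbb R^n$ with Dobrushin constant at most $1/2$ satisfies $\mathrm{Var}(f)\le2\sum_i\mathbb E\,\mathrm{Var}(f\mid x_j,\ j\ne i)$.*

(iii) *(Bobkov, 1999.) A log-concave law on $\mathbb R$ has Poincaré constant at most 12 times its variance. Perturbing the potential by a function of oscillation $\theta$ multiplies the constant by at most $e^\theta$.*

(iv) *(Fan, Taussky and Todd, 1955.) For real numbers $y_0,\dots,y_N$,*

$$4\sin^2\Big(\frac{\pi}{4N+2}\Big)\sum_{j=1}^N(y_j-y_0)^2\le\sum_{j=1}^N(y_j-y_{j-1})^2 .$$

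Let $V_n\uparrow\mathbb Z$ be intervals of $n$ sites. By Lemma 1 and (i), the Gibbs distribution is unique and translation invariant, has exponential tails, and mixes exponentially fast. Together with the derivative bounds, this verifies Hypotheses (H1)–(H6) of Breyer and Roberts (2000).

Call a boundary condition $z\in\mathbb R^{\mathbb Z}$ *admissible* if, for all large $n$, its values at the two neighbours of $V_n$ have modulus at most $n$. Bounded configurations are admissible. So is $\xi$-almost every configuration, by the Borel–Cantelli lemma.

Fix an admissible $z$, and let $\pi_n$ be the conditional law on $V_n$. After relabelling the sites, $\pi_n\propto e^{-H}$ with

$$H(x)=\sum_{i=1}^nU(x_i)+\sum_{i=0}^nW(x_i,x_{i+1}),\qquad |x_0|,|x_{n+1}|\le n .$$

## 4. General estimates for the algorithm

The first three results of this section hold for any smooth $H$, and their constants $c,K$ are absolute. The first is a form of the smoothing argument of Andrieu and Power (2026, Theorems 2 and 17). We include a proof of the version we need.

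**Lemma 2.** *Suppose that $\|\nabla^2H\|_{\rm op}\le L$ and $Ln\sigma^2\le b$, where $b\ge1$. There is a Markov kernel $S$ such that, for every bounded $f$, the function $Sf$ is Lipschitz and*

$$\|f-Sf\|^2+\sigma^2\mathcal D(Sf)\le e^{Kb}\,\mathcal E(f).$$

*Proof.* Let $\beta(x)$ be the projection of $\sigma\nabla H(x)$ onto the unit ball. It is $\sigma L$-Lipschitz. Let $\eta(t)=1\wedge(-2t)_+$, and let $q$ be the density of $\sigma Z$. Writing $\zeta=(y-x)/\sigma$, put

$$\omega_x(y)=\eta\big(\beta(x)\cdot\zeta+|\beta(x)|-1\big)^2\,e^{-L\sigma^2|\zeta|^2/2}\,q(y-x).$$

Let $S(x,\cdot)$ be $\omega_x$ normalised to have mass one.

Where $\omega_x(y)>0$ we have $\sigma\nabla H(x)\cdot\zeta\le1$. By Taylor's theorem, $\omega_x$ is therefore at most $e$ times the density of accepted moves from $x$. The factor $\eta$ equals 1 with probability at least $\Phi(-1)>0.15$, while $\mathbb P(|Z|^2>10n)\le0.1$. Hence $\int\omega_x\ge e^{-5b}/20$, and

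$$\int\Big[(f-Sf)^2(x)+\mathrm{Var}_{S(x,\cdot)}(f)\Big]\pi_n(dx)\le e^{Kb}\mathcal E(f).$$

Now differentiate in $x$ along a unit vector $\theta$. Almost everywhere on the support of $\omega_x$,

$$\sigma\,\partial_\theta\log\omega_x=(1+L\sigma^2)\,\theta\cdot\zeta+\frac{2\eta'}{\eta}\big(\sigma\,\partial_\theta\beta\cdot\zeta-\beta\cdot\theta+\sigma\,\partial_\theta|\beta|\big).$$

The square of this expression has integral at most $Kb^2$ against $\omega_x$. Since $\omega_x(y)$ is locally Lipschitz in $x$ with Gaussian decay in $y$, we have $\partial_\theta Sf=\mathrm{Cov}_{S(x,\cdot)}(f,\partial_\theta\log\omega_x)$. The Cauchy–Schwarz inequality gives $\sigma^2|\nabla Sf|^2\le e^{Kb}\,\mathrm{Var}_{S(x,\cdot)}(f)$. □

**Lemma 3.** *If $n\ge3$ and $\sum_i\mathrm{Var}(x_i)\le Ln$, then $a_n(\sigma)\le12L/(n\sigma^2)$.*

*Proof.* Let $X$ be a random vector with density $\varpi$ and finite mean. Separating the means of $X$ and $X-y$ by their bisecting hyperplane shows that

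$$\int\varpi(x)\wedge\varpi(x+y)\,dx\le\mathbb P\big(|y\cdot(X-\mathbb EX)|\ge|y|^2/2\big).\tag{3}$$

Apply Chebyshev's inequality and average over $y=\sigma Z$. By rotation invariance the result is at most $4L\sigma^{-2}\,\mathbb E|Z|^{-2}=4L/(\sigma^2(n-2))$. □

**Proposition 4.** *Suppose that $n\ge3$, $\|\nabla^2H\|_{\rm op}\le L$ and $\sum_i\mathrm{Var}(x_i)\le Ln$, where $L\ge1$. If $\gamma_n(\sigma)\ge\gamma_n^*/2>0$, then*

$$n\sigma^2\ge c/L,\qquad a_n(\sigma)\le1-c/L .$$

*Proof.* Let $\lambda=\inf\mathcal D(u)/\mathrm{Var}(u)$ over Lipschitz $u$, and let $\sigma_0^2=1/(Ln)$. The Cramér–Rao inequality gives $\mathrm{Var}(x_1)\ge1/L$, so $\lambda\le L$. Applying the Poincaré inequality to $Sf$ in Lemma 2, we obtain $\gamma_n^*\ge\gamma_n(\sigma_0)\ge c\sigma_0^2\lambda$.

For $0\le\theta\le1$, the Hessian bound gives

$$\pi_n(x)\wedge\pi_n(x+y)\le e^{L|y|^2/8}\,\pi_n(x+\theta y).$$

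Integrating $\nabla u$ along the segment, we find $\mathcal E(u)\le K\sigma^2\mathcal D(u)$ whenever $\sigma\le\sigma_0$. For such $\sigma$, then, $\gamma_n(\sigma)\le K\sigma^2\lambda\le K'(\sigma/\sigma_0)^2\gamma_n^*$. This proves the first claim.

The quantity $1-a_n(\sigma)$ is the mean total variation distance between $\pi_n$ and its translate by $\sigma Z$. Hence $1-a_n(j\sigma)\le j(1-a_n(\sigma))$ for positive integers $j$. By the first claim and Lemma 3, some $j\le KL$ has $a_n(j\sigma)\le1/2$. □

We now return to the models of Section 3. From here on, $c$ and $K$ may depend on $s_*$. Put

$$I=\int(\partial_0H)^2d\xi=\int\partial_0^2H\,d\xi,$$

where the derivatives are those of the formal Hamiltonian, and the equality is an integration by parts. The next lemma is the classical acceptance calculation.

**Lemma 5.** *If $n\sigma_n^2\to\ell^2\in[0,\infty]$, then $a_n(\sigma_n)\to2\Phi(-\ell\sqrt I/2)$.*

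*Proof.* For $\ell=\infty$, use Lemmas 1 and 3. Suppose that $\ell<\infty$. The quantities $|\nabla H|^2/n$ and $\Delta H/n$ are averages of bounded local functions. By Facts (i) and (ii), both tend to $I$ in $\pi_n$-probability. Moreover,

$$H(x+\sigma Z)-H(x)=\sigma\nabla H\cdot Z+\tfrac12\sigma^2Z\cdot\nabla^2H\,Z+O\Big(\sigma^3\sum_i|Z_i|^3\Big),$$

and given $x$ the quadratic form has variance $O(n)$. So the left side converges in law to $Y\sim\mathcal N(\ell^2I/2,\ell^2I)$. Finally, $\mathbb E(1\wedge e^{-Y})=2\Phi(-\ell\sqrt I/2)$. □

## 5. Identifying the slow motion

Henceforth $k\to\infty$, all statements are for large $k$, and

$$n=n_k,\qquad s=s_k,\qquad w=w_k,\qquad h=\sqrt w .$$

The letter $A$ denotes a quantity of the form $n^q\exp(KB_k)$, with $q$ absolute. It may change from line to line. Only finitely many exponents $q$ occur, and none depends on $p$. We take $p\ge8q$ for all of them. Then (D) gives $A\le w^{1/8}$ for large $k$, and in particular $A/h\to0$.

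Describe a configuration by its mean and its increments,

$$m=\frac1n\sum_{i=1}^nx_i,\qquad t_i=x_{i+1}-x_i\quad(1\le i<n).$$

A proposal changes $m$ by a centred normal variable with standard deviation $\delta=\sigma/\sqrt n$. Independently, it changes $t$ by $\sigma\zeta$, where $\zeta_i=Z_{i+1}-Z_i$. Put

$$\tau_i=1-2i/n,\qquad G_i(t)=W_s(t)-\tau_it,$$

and let $\nu$ be the product probability density proportional to $\exp(-\sum_iG_i(t_i))$.

**Lemma 6.** *On $[w/4,4w]^n$,*

$$H(x)=\sum_{i=1}^{n-1}G_i(t_i)+\sum_{i=1}^n\tilde U(x_i)+\mathrm{const}.$$

*Here $\tilde U$ is nondecreasing on $[w/4,4w]$, vanishes on $[w,2w]$, and has slope at least $M$ outside the window. In particular, for some $\kappa=\kappa_k>0$,*

$$\pi_n(dx)=\kappa\,dm\,\nu(dt)\quad\text{on }[w,2w]^n.\tag{4}$$

*Proof.* The two end bonds contribute $x_1+x_n$, up to a constant. Take $\tilde U(y)=U(y)-U(w)+2(y-w)/n$, and use the identity $x_1+x_n-2m=-\sum_i\tau_it_i$. □

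Let $T=\{t:\max_i|t_i|\le h/n\}$. If $t\in T$, every coordinate of $x$ is within $h$ of $m$. Outside $[-s,s]$, each $t_i$ has exponential tails of rate at least $2/n$ under $\nu$. Therefore

$$\nu(T^c)\le2n\exp\big(-2(h/n-s)/n\big)\le w^{-4}.\tag{5}$$

For $|\tau|<1$, let $j(s,\tau)$ be the Fisher information for location of the density proportional to $e^{-W_s(t)+\tau t}$. Thus $j(s,\tau_i)=\mathbb E_\nu(G_i')^2=\mathbb E_\nu G_i''$. Define the total information and the acceptance rate on the plateau by

$$F=F_n(s)=2\sum_{i=1}^{n-1}j(s,\tau_i),\qquad\bar a(\sigma)=\mathbb E\int\nu(t)\wedge\nu(t+\sigma\zeta)\,dt .$$

**Lemma 7.**

*(a) We have $cn/s\le F\le Kn/s$, and $\bar a(\sigma)\le K(\sigma^2F)^{-2}$ for every $\sigma$.*

*(b) If $\sigma^2F$ stays bounded, then $\bar a(\sigma)-2\Phi(-\sigma\sqrt F/2)\to0$.*

*(c) For fixed $s$, $F_n(s)/n\to J(s):=\int_{-1}^1j(s,\tau)\,d\tau$. The function $J$ is continuous, with $J(0+)=\infty$ and $J(\infty)=0$.*

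*Proof.* (a) For $s\ge s_*$ we have $|G_i''|\le K/s$ and $|G_i'''|\le K/s^2$. This gives the upper bound on $F$.

Suppose that $|\tau_i|\le1/2$. At distance $y$ from its minimiser, the convex function $sg(t/s)-\tau_it$ exceeds its minimum by an amount between $c\min(y^2/s,y)$ and $Ky^2/s$. As $\psi$ is bounded, it follows that

$$\mathbb E_\nu(t_i-\mathbb E_\nu t_i)^4\le Ks^2 .$$

The Cramér–Rao inequality now gives $j(s,\tau_i)\ge c/s$, and hence the lower bound on $F$.

Next retain only the odd indices with $|\tau_i|\le1/2$. Passing to this marginal can only increase the overlap of two densities. There are at least $n/5$ such indices, and the corresponding $\zeta_i$ form a vector $\zeta'$ of independent $\mathcal N(0,2)$ variables. Using (3) and Markov's inequality for fourth moments,

$$\bar a(\sigma)\le Ks^2\sigma^{-4}\,\mathbb E|\zeta'|^{-4}\le K\big(s/(n\sigma^2)\big)^2 .$$

(b) Here $\sigma^2=O(s/n)$. With $t\sim\nu$, expand $\sum_i[G_i(t_i+\sigma\zeta_i)-G_i(t_i)]$ to second order. The remainder has mean modulus $O(n\sigma^3/s^2)=o(1)$. The quadratic term has mean $\sigma^2F/2$ and variance $O(n\sigma^4/s^2)=o(1)$.

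Given $t$, the linear term is centred normal with variance $\sigma^2\sum_{i=1}^n(G'_{i-1}-G'_i)^2$, where $G_0'=G_n'=0$. Integration by parts gives $\mathbb EG_i'=0$ and $\mathbb E(G_i')^4=3\,\mathbb E[(G_i')^2G_i'']\le K/s^2$. So this conditional variance has mean $\sigma^2F$ and variance $o(1)$. We conclude as in Lemma 5.

(c) The function $j$ is continuous, and $0\le j\le\sup|W_s''|=O(s^{-1}+s^{-2})$. This gives the convergence of the Riemann sums, the continuity of $J$, and $J(\infty)=0$. For $s\le1$ and $|\tau|\le1/2$, the density is bounded below on $[-s,s]$ by an absolute constant. There $(W_s'-\tau)^2\ge\psi'(t/s)^2/(2s^2)-4$. Hence $J(s)\to\infty$ as $s\to0$. □

## 6. Motion away from the plateau

We must show that no other part of the space is comparably slow. Put $\rho=n^7B_k$, so that $\rho<w/8$, and define

$$\Gamma=[-\rho,\rho]^n,\qquad N=\{x\in[w-1,2w+1]^n:\ t\in T\}.$$

We combine a Poincaré inequality on $\Gamma$ with a drift estimate, in the manner of Bakry *et al.* (2008). Let

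$$Y(x)=\frac{x}{\sqrt{1+|x|^2}},\qquad\Theta=Y\cdot\nabla H-\operatorname{div}Y .$$

**Lemma 8.** *We have $\Theta\ge-A$ on $\Gamma$, $\Theta\ge-A/w$ on $N$, and $\Theta\ge1/(Ah)$ elsewhere.*

*Proof.* The first bound holds because $|\nabla H|\le K\sqrt n$. For the others we use

$$\Theta\ge\frac{x\cdot\nabla H-n}{\sqrt{1+|x|^2}} .$$

Direct differentiation gives

$$(x\partial_x+y\partial_y)W(x,y)\ge|x-y|-K\big(s(x)+|xs'(x)|\big).$$

Let $X=\max_{1\le i\le n}|x_i|$. Then $\sum_{i=0}^n|x_{i+1}-x_i|\ge2X-2n$. The terms involving derivatives in $x_0$ and $x_{n+1}$ are $O(n)$. Summing over bonds therefore yields

$$x\cdot\nabla H\ge2X+\sum_{i=1}^nx_iU'(x_i)-Kn-K\sum_{i=0}^n\big(s(x_i)+|x_is'(x_i)|\big).\tag{6}$$

Suppose first that all $n$ sites lie in the $k$-th window. Then $\sum_ix_iU'(x_i)\ge-2m$, and (6) gives $x\cdot\nabla H-n\ge2(X-m)-A$. This proves the bound on $N$. If moreover $t\notin T$, then $X-m\ge h/n^2$. As $\sqrt{1+|x|^2}\le3w\sqrt n$, we get $\Theta\ge1/(Ah)$.

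Suppose next that some site is outside the $k$-th window, and that $X>\rho$. A site in that window has $x_iU'(x_i)\ge-2X/n$. Any other site has

$$x_iU'(x_i)\ge-\frac{2X}{n+1}-3w_{k-1}.$$

Indeed, $U'\ge-2/(n+1)$ on the later windows, the earlier windows end by $2w_{k-1}+1$, and $xU'(x)\ge0$ off the windows. By (2) and (6),

$$x\cdot\nabla H-n\ge\frac{2X}{n(n+1)}-3nw_{k-1}-Kn\sqrt X\ge\frac X{2n^2},$$

where the last step uses $X>n^7B_k$. Hence $\Theta\ge n^{-5/2}/4$. □

Define intervals of heights, and the corresponding parts of the plateau, by

$$P=[w+2h,\,2w-2h],\qquad P_0=[w+2h,\,w+3h],$$

$$C=\{m\in P,\ t\in T\},\qquad C_0=\{m\in P_0,\ t\in T\}.$$

For a function $u$, let $\bar u(m)$ be the mean of $u(m,\cdot)$ under $\nu(\cdot\mid T)$. The next lemma says that a slowly varying function is carried by $C$, depends there only on $m$, and is small at the lower edge.

**Lemma 9.** *Let $u$ be bounded and Lipschitz, with $\int_\Gamma u\,d\pi_n=0$. Put $Q=\|u\|^2+w^2\mathcal D(u)$. Then*

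$$\int_{C^c}u^2\,d\pi_n\le\frac{AQ}h,\qquad\int_{C_0}u^2\,d\pi_n\le\frac{AQ}{h^2},\qquad\int_C(u-\bar u)^2\,d\pi_n\le\frac{AQ}{h^2}.\tag{7}$$

*Proof.* On $\Gamma$, the conditional potential at site $i$ differs by at most $KB_k$ from the convex function $M|x_i|+|x_i-x_{i-1}|+|x_i-x_{i+1}|$. Apply Lemma 1 and Facts (ii) and (iii) to $\pi_n(\cdot\mid\Gamma)$. This gives $\int_\Gamma u^2d\pi_n\le A\,\mathcal D(u)$.

Integration by parts gives

$$\int u^2\,\Theta\,d\pi_n=2\int u\,Y\cdot\nabla u\,d\pi_n\le Q/w .$$

By Lemma 8 and the estimate on $\Gamma$, we obtain $\int_{N^c}u^2d\pi_n\le AhQ/w=AQ/h$.

Let $\mathbf 1=(1,\dots,1)$. By Lemma 6, $\pi_n(x-y\mathbf 1)$ is nondecreasing in $y$ while its argument remains in $[w/4,4w]^n$. Also,

$$u(x)^2\le2u(x-y\mathbf 1)^2+2ny\int_0^y|\nabla u(x-y'\mathbf 1)|^2\,dy'.\tag{8}$$

On $N\setminus C$, the mean $m$ lies in one of two intervals of length at most $3h$. Integrate (8) against $\pi_n$ over $N\setminus C$, and average over $y\in[0,w/2]$. A given point is of the form $x-y\mathbf 1$, with $x\in N\setminus C$, only for a set of $y$ of measure at most $6h$. Hence

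$$\int_{N\setminus C}u^2\,d\pi_n\le K\frac hw\|u\|^2+Knhw\,\mathcal D(u)\le\frac{AQ}h .$$

This completes the first inequality.

If $x\in C_0$ and $y\ge4h+1$, all coordinates of $x-y\mathbf 1$ are at most $w-1$. Lemma 6 then gives $H(x-5h\mathbf 1)\le H(x)-h$. Taking $y=5h$ in (8),

$$\int_{C_0}u^2\,d\pi_n\le2e^{-h}\|u\|^2+50nh^2\,\mathcal D(u).$$

This implies the second inequality, since $h^2=w^2/h^2$.

Finally, $\nu(\cdot\mid T)$ is a product law. By Fact (iii) and tensorisation, its Poincaré constant is at most $Kh^2/n^2$. At fixed $m$ we have $\sum_i(\partial u/\partial t_i)^2\le n^2|\nabla u|^2$. By (4), the third integral in (7) is at most $Kh^2\mathcal D(u)$. □

## 7. The spectral gap

**Lemma 10.** *Uniformly in $\sigma>0$,*

$$\gamma_n(\sigma)\le(1+o(1))\,\frac{\pi^2\sigma^2\,\bar a(\sigma)}{8nw^2}+w^{-3}.$$

*Proof.* Suppose first that $\sigma>w^{1/4}$. Testing the indicator of a set of probability $1/2$ gives $\gamma_n\le2a_n$. Lemma 1 and the chain rule for densities give $\pi_n(x)\le\prod_iK_0e^{-|x_i|}$. Therefore

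$$\gamma_n(\sigma)\le2\,(2\pi\sigma^2)^{-n/2}\Big(\int\sqrt{\pi_n(x)}\,dx\Big)^2\le(K/\sigma)^n\le w^{-3}.$$

Now let $\sigma\le w^{1/4}$. Define

$$\phi(m)=\sin\Big(\frac\pi2\cdot\frac{m-w-4h}{w-8h}\Big)\quad\text{on }[w+4h,\,2w-4h],$$

extended by 0 to the left and by 1 to the right. Put $\Omega=[w,3w]^n$ and $f=\phi(m)1_\Omega$. Lemma 1 gives $\pi_n(\Omega)\to0$. Hence, by (4) and (5), $\mathrm{Var}(f)\ge(1-o(1))\kappa w/2$.

Let $\Omega'$ be the set of $x\in\Omega$ with $t\notin T$ or $\max_ix_i>3w-h$. By Lemma 6 and (5),

$$\pi_n(\Omega)\le2\kappa w,\qquad\pi_n(\Omega')\le2\kappa w\,(w^{-4}+e^{-w/2}).$$

Call a move *exceptional* if it has an endpoint in $\Omega'$, or if it has an endpoint in $\Omega$ and changes some coordinate by more than $h$. Such a change is proposed with probability at most $2ne^{-\sqrt w/2}$. So exceptional moves contribute at most $K\kappa w^{-3}$ to $\mathcal E(f)$.

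Consider any other move with $f(x)\ne f(y)$, labelled so that $f(x)\ne0$. The coordinates of $x$ lie in $[w+3h,3w-h]$, so $y\in\Omega$. Thus $\phi$ takes different values at the two means, which forces $m(x)<2w-3h$. Both points then lie in $[w,2w]^n$, where (4) applies. Using the independence of the changes in $m$ and $t$,

$$\mathcal E(f)\le\tfrac12\,\kappa\,\bar a(\sigma)\,\delta^2\int\phi'(m)^2\,dm+K\kappa w^{-3}.$$

The integral equals $\pi^2/(8(w-8h))$. Divide by $\mathrm{Var}(f)$. □

**Lemma 11.** *Fix $b\ge1$. Uniformly over $1/b\le\sigma^2F\le b$,*

$$\gamma_n(\sigma)\ge(1-o(1))\,\frac{\pi^2\sigma^2\,\bar a(\sigma)}{8nw^2}.$$

*Proof.* In this proof $c$ and $K$ may also depend on $b$. By Lemma 7 we have $cs\le n\sigma^2\le Ks$ and $\bar a(\sigma)\ge c$. In particular $\delta\le A$.

It suffices to consider bounded $f$. Subtract a constant so that $\int_\Gamma Sf\,d\pi_n=0$. Lemma 2 gives $\|f-Sf\|^2+\mathcal D(Sf)\le A\,\mathcal E(f)$. Apply Lemma 9 to $Sf$ and use the triangle inequality. We find that (7) holds for $f$ itself, with $Q$ replaced by

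$$Q_f=\|f\|^2+w^2\mathcal E(f).$$

*Reduction to one dimension.* Let $\mu(dt,dt')$ be the measure with density $\nu(t)\wedge\nu(t')$ times the density of $\sigma\zeta$ at $t'-t$, restricted to $T\times T$. It is symmetric, and its marginal $\mu_1$ is dominated by $\nu$. By (5), its mass is $a_T=(1+o(1))\bar a(\sigma)$. Put

$$\phi(m)=\frac1{a_T}\int f(m,t)\,\mu_1(dt),\qquad m\in P.$$

Then $(\phi-\bar f)^2\le a_T^{-1}\int_T(f-\bar f)^2d\nu$. So the third inequality in (7) remains true with $\phi$ in place of $\bar f$. Combining it with the other two,

$$\kappa\int_{P_0}\phi^2\,dm\le\frac{AQ_f}{h^2},\qquad\|f\|\le\Big(\kappa\int_{P\setminus P_0}\phi^2\,dm\Big)^{1/2}+\Big(\frac{AQ_f}h\Big)^{1/2}.\tag{9}$$

Let $\Psi(y)$ be the integral of $(\phi(m+y)-\phi(m))^2$ over those $m$ for which $m$ and $m+y$ lie in $P$. Keep only the moves within $C$, and apply Jensen's inequality under $\mu/a_T$. The two marginals of $\mu$ agree, so

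$$2\,\mathcal E(f)\ge\kappa\,a_T\,\mathbb E\,\Psi(\delta Z_1).\tag{10}$$

*The one dimensional estimate.* Fix $0<y\le h$. Let $P_1$ be the initial part of $P_0$ of length $y\lfloor h/y\rfloor\ge h/2$. For each $m_0\in P_1$, apply Fact (iv) to the values of $\phi$ along the progression $m_0,m_0+y,\dots$ in $P$. It has at most $w/y$ steps.

Integrate over $m_0\in P_1$ and divide by $\lfloor h/y\rfloor$. Almost every point of $P\setminus P_0$ is covered exactly $\lfloor h/y\rfloor$ times, and almost no point is covered more often. Minkowski's inequality then gives, uniformly in $y$,

$$\|\phi\|_{L^2(P\setminus P_0)}\le(1+o(1))\frac{2w}{\pi y}\,\Psi(y)^{1/2}+\Big(\frac{2w}h\Big)^{1/2}\|\phi\|_{L^2(P_0)} .$$

Write $r=\big(\|\phi\|_{L^2(P\setminus P_0)}-\sqrt{2h}\,\|\phi\|_{L^2(P_0)}\big)_+$. Since $\Psi$ is even, we have shown that $\Psi(y)\ge(1-o(1))(\pi yr/2w)^2$ for $|y|\le h$. As $\delta/h\to0$, inequality (10) yields

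$$\kappa r^2\le(1+o(1))\,\frac{8w^2}{\pi^2\delta^2\,\bar a(\sigma)}\,\mathcal E(f).$$

By (9), $\|f\|\le\sqrt\kappa\,r+(AQ_f/h)^{1/2}$. The last term is $o(\|f\|)+o(w\,\mathcal E(f)^{1/2}/\delta)$, uniformly in $f$. Since $\mathrm{Var}(f)\le\|f\|^2$, the lemma follows. □

**Theorem 12.** *Assume (D), and let the boundary condition be admissible. Then, with $n=n_k$, $w=w_k$ and $F=F_{n_k}(s_k)$,*

$$\lim_{k\to\infty}\ \sup_{\sigma>0}\ \Big|\frac{8nw^2F}{\pi^2}\,\gamma_n(\sigma)-v(\sigma\sqrt F)\Big|=0 .$$

*Proof.* Note that $nF/w\to0$. On $1/b\le\sigma^2F\le b$, combine Lemmas 7(b), 10 and 11. Outside this range, Lemmas 7(a) and 10 show that both terms lie between 0 and $K/b+o(1)$, with $K$ independent of $b$. Let $b\to\infty$. □

It remains to choose the data. For $\alpha\in(0,1)$, define $\ell_\alpha$ by $2\Phi(-\ell_\alpha/2)=\alpha$.

**Theorem 13.** *In each of the following cases there is a smooth, translation invariant, nearest neighbour Hamiltonian on $\mathbb R^{\mathbb Z}$ which satisfies Dobrushin's condition and Hypotheses (H1)–(H6) of Breyer and Roberts. The stated conclusion holds for proposals $\mathcal N(0,\sigma_n^2\,\mathrm{Id})$ and every admissible boundary condition, hence for $\xi$-almost every one.*

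*(a) Let $\alpha\in(0,1)$. As $n\to\infty$, a sequence $(\sigma_n)$ is optimal if and only if $a_n(\sigma_n)\to\alpha$. If instead $a_n(\sigma_n)\to2\Phi(-\hat\ell/2)\approx0.234$, then*

$$\frac{\gamma_n(\sigma_n)}{\gamma_n^*}\to\frac{v(\hat\ell^2/\ell_\alpha)}{v(\hat\ell)} .$$

*(b) Let $\alpha\in(0,1)$. The conclusions of (a) hold along a sequence of dimensions on which $1/\gamma_n^*=O(n^{2p+4})$, where $p$ is an absolute constant.*

*(c) Let $(\hat\sigma_n)$ be any positive sequence with $n\hat\sigma_n^2\to\infty$. A sequence $(\sigma_n)$ is optimal if and only if $\sigma_n/\hat\sigma_n\to1$, and then $a_n(\sigma_n)\to0$. Every sequence with $\liminf a_n(\sigma_n)>0$ satisfies*

$$\gamma_n(\sigma_n)/\gamma_n^*=O\big(1/(n\hat\sigma_n^2)\big).$$

*Proof.* By Theorem 12, a sequence is optimal along $(n_k)$ exactly when $\sigma_n\sqrt F\to\hat\ell$.

For (a) and (b) we take every $s_k$, $k\ge1$, equal to a single number $s$. Write $I(s)$ for the resulting value of $I$, and put $R=(\hat\ell/\ell_\alpha)^2$. We shall solve

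$$J(s)=R\,I(s).\tag{11}$$

By Lemma 1 and the Cramér–Rao inequality, $I(s)\ge c_1$ for an absolute constant $c_1>0$. When $x_{-1},x_0\le w_1/8$, the quantity $(\partial_0H)^2$ is bounded by an absolute constant $K_2$. It is always $O(s_*^{-2})$. By Lemma 1 again,

$$I(s)\le K_2+O\big(s_*^{-2}e^{-w_1/8}\big).$$

Using Lemma 7(c), choose $s_*\le1\le s^*$ with $J(s_*)>R(K_2+1)$ and $J(s^*)<Rc_1$. Then choose $w_0$ so large that $I(s)\le K_2+1$ for $s\ge s_*$.

Next fix $n_k$ and $w_k$ so that (D) holds for all $s\in[s_*,s^*]$ at once. For (a), take $n_k=k+1$ and choose $w_k$ recursively. For (b), take recursively $n_k\ge\exp(k(w_{k-1}+s^*))$ and $w_k=n_k^{p+1}$.

The interaction and its first derivatives depend continuously on $s$, locally uniformly. The Gibbs distributions are tight by Lemma 1, and each is unique. They are therefore weakly continuous in $s$, and so $I(s)$ is continuous. The intermediate value theorem now solves (11).

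For this $s$, Lemma 7(c) gives $F/n\to RI$. Optimality therefore means $\sigma_n\sqrt{nI}\to\ell_\alpha$, which by Lemma 5 means $a_n(\sigma_n)\to\alpha$. Under the classical tuning $\sigma_n\sqrt{nI}\to\hat\ell$, so $\sigma_n\sqrt F\to\hat\ell^2/\ell_\alpha$, and Theorem 12 gives the stated ratio. Finally, $1/\gamma_n^*$ has order $n^2w^2$, which proves (b).

For (c), take $n_k=k+1$ and $s_*=1$. By Lemma 7(a) and continuity, for all large $k$ there is $s_k\ge1$ with $F_{n_k}(s_k)=\hat\ell^2/\hat\sigma_{n_k}^2$. Put $s_k=1$ for the remaining $k$, and choose $w_k$ recursively to satisfy (D). Theorem 12 identifies the optimal sequences, and Lemma 5 shows that their acceptance rates vanish.

If $\liminf a_n(\sigma_n)>0$, then $\sigma_n^2=O(1/n)$ by Lemma 3. Lemma 10 and Theorem 12 then give

$$\gamma_n(\sigma_n)/\gamma_n^*=O\big(\sigma_n^2F+nF/w\big)=O(F/n)=O\big(1/(n\hat\sigma_n^2)\big).\qquad\square$$

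**Example.** Take $\alpha=0.8$ in (a) or (b). Then $\hat\ell^2/\ell_\alpha\approx11.2$, and tuning to 0.234 multiplies the relaxation time by more than $10^5$. Take instead $\hat\sigma_n=1$ in (c). The best step size then does not shrink with the dimension, and every fixed positive target acceptance rate loses a factor of order at least $n$.

In all these examples, an optimal step has $\bar a(\sigma_n)\to2\Phi(-\hat\ell/2)$, by Lemma 7(b). So 0.234 remains the correct acceptance rate on the configurations which the algorithm is slowest to leave. Mixing conditions on the Gibbs distribution, even Dobrushin's, do not tie that rate to the one observed in equilibrium.
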